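\documentclass[english]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Lc}{\mathcal{L}_c}

\title{On the extension of admissible LTI systems\\ to rough control laws: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a linear time invariant system on Hilbert spaces, with a 2-admissible control operator and a finite time horizon $T$. Davron proved that its final state extends continuously to control laws in $(H^N(0,T;U))^*$, and its state curve to control laws in $(H^1(0,T;U))^*$. His proof consists of two separate duality arguments. We obtain both statements from one classical integration by parts in the Duhamel formula, without using the adjoint system. The conclusion also improves: for zero initial state and control laws in $(H^1(0,T;U))^*$, the curve belongs to $L^2(0,T;D(A^*)^*)$, and not only to $L^2(0,T;D(A^{*2})^*)$.
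\end{abstract}

\section{Introduction}

This note concerns the linear time invariant (LTI) system
\begin{equation}\label{eq:system}
\left\lbrace \begin{array}{ccl}
\dot z(t) &=& Az(t)+Bu(t),\\
z(0) &=& z_0,
\end{array}\right.
\end{equation}
on a bounded time interval $[0,T]$, under the usual hypotheses (see \cite{Coron,TW,Weiss}):
\begin{itemize}
\item The state space $X$ and the input space $U$ are complex Hilbert spaces;
\item $A$ generates a strongly continuous semigroup $(S_t)_{t\geq0}$ on $X$;
\item $B$ is continuous from $U$ to $D(A^*)^*$, the anti-dual of $D(A^*)$ with pivot $X$, and is 2-admissible.
\end{itemize}
For $z_0\in X$ and $u\in L^2(0,T;U)$, the solution of \eqref{eq:system} is
\begin{equation}\label{eq:duhamel}
z(t)=S_tz_0+(Fu)(t),\qquad (Fu)(t):=\int_0^tS_{t-s}Bu(s)\,ds,
\end{equation}
and we write $F_Tu:=(Fu)(T)$. The integral is computed in $D(A^*)^*$. Admissibility means that its value always lies in $X$, or equivalently (see \cite[Section 4.2]{TW}) that
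\begin{equation}\label{eq:adm}
F \text{ is bounded from } L^2(0,T;U) \text{ to } C([0,T];X).
\end{equation}

Davron \cite{Davron} gave a meaning to the final state $z(T)$ and to the state curve $z(\cdot)$ for data in the larger spaces
\[
X_{-N}:=D(A^{*N})^*,\qquad \cU_{-N}:=(H^N(0,T;U))^*.
\]
This allowed him to read an observability inequality with an $H^N$-norm on the observation as a null controllability property. Our purpose is to give a simpler proof of his extension theorem, in the following form.

\begin{Theorem}\label{theo:main}
Under the hypotheses above, for every integer $N\geq1$:
\begin{enumerate}
\item[(i)] the final state $(z_0,u)\mapsto z(T)$ extends uniquely to a bounded linear operator from $X_{-N}\times\cU_{-N}$ to $X_{-N}$;
\item[(ii)] the state curve $(z_0,u)\mapsto z(\cdot)$ extends uniquely to a bounded linear operator from $X_{-N}\times\cU_{-1}$ to $L^2(0,T;X_{-N})$.
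\end{enumerate}
\end{Theorem}

Assertion (i), together with the case $N=2$ of (ii), is \cite[Theorem 3.1]{Davron}. Taking $z_0=0$ gives \cite[Theorem 1.3]{Davron}, namely the unique continuous extension of $u\mapsto(z(\cdot),z(T))$ from $\cU_{-1}$ to $L^2(0,T;X_{-2})\times X_{-1}$. The case $N=1$ of (ii) improves on these statements by one degree of regularity in space.

The proof uses the primitive $v(t)=\int_0^tu(s)\,ds$ of the control and the identity
\[
Fu=Bv+AFv.
\]
The function $v$ is one degree more regular in time than $u$, and $A$ costs one degree of regularity in space. Taking the $L^2$-norm in time of the identity gives (ii). Evaluating it at $t=T$ gives (i), by induction on $N$.

In \cite{Davron}, which contains the only earlier proof that we know of, the two assertions are treated separately. For the final state, the adjoint $F_T^*$ is differentiated $N$ times on the dense subspace $D(A^{*(N+1)})$, estimated, and transposed back. For the curve, the anti-dual of $L^2(0,T;D(A^{*2}))$ is identified, and $F^*$ is written as an integral with a parameter, which is differentiated in the sense of distributions and estimated. None of these steps is needed here. Once the spaces are defined, duality enters the proof only through the norm of $\cU_{-N}$, in an estimate that does not involve the system.

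The identity itself is not new. Passing from $(u,z)$ to $(v,z-Bv)$ is the transformation of Goh \cite{Goh}, which Aronna, Bonnans and Kr\"oner \cite{ABK} use in a semigroup setting. Estimating a final state by iterated primitives of the control is also a known technique, see for instance Bournissou \cite{Bournissou}. The closest computation that we know of is that of Friedrich, Reger and Reis \cite[Section 3]{FRR}. They record the integrated form of \eqref{eq:system} and the fact that $F$ commutes with taking primitives, which together amount to the identity. Without assuming admissibility, they extend $F$ to causal inputs of any integer Sobolev order on the half-line, the state being an $X_{-1}$-valued distribution of the same order. Finally, Davron himself isolates the term $Bv$ in the proof of \cite[Proposition 3.6]{Davron}, and bounds the remainder in $C([0,T];X_{-2})$ by a further duality argument. Our contribution is the observation that writing this remainder as $AFv$ proves the whole of Theorem \ref{theo:main}.

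Section \ref{sec:towers} recalls the functional spaces, and Section \ref{sec:ext} proves Theorem \ref{theo:main}. Section \ref{sec:other}, which is not needed for that proof, draws further consequences from the identity: explicit formulas for the extensions to $\cU_{-1}$, short proofs of two time regularity results of \cite{Davron}, and the state curve for control laws in $\cU_{-N}$.

\section*{Notations}
\begin{tabular}{ll}
$\Lc(H;K)$ & Bounded linear operators from $H$ to $K$\\
$(\cdot,\cdot)_H$ & Scalar product of $H$, linear in the first variable\\
$\langle\cdot,\cdot\rangle$ & Pairing of an anti-dual space with the original space\\
$f\lesssim g$ & $f\leq cg$, where $c$ depends only on $A$, $B$, $T$ and $N$
\end{tabular}

\section{The Sobolev towers}\label{sec:towers}

We set $X_0=X$. For $N\geq1$, the space $X_{-N}$ is the anti-dual, with pivot $X$, of $D(A^{*N})$ equipped with its graph norm. For large real $\lambda$, the operator $(\lambda-A^*)^N$ is an isomorphism from $D(A^{*N})$ to $X$. Hence $X_{-N}$ is, up to equivalence of norms, the usual extrapolation space, that is, the completion of $X$ for the norm $\|(\lambda-A)^{-N}\cdot\|_X$. We use the following textbook properties of these spaces (see \cite[Section II.5]{EN} or \cite[Section 2.10]{TW}). For every $N\geq1$:
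\begin{itemize}
\item $X_{1-N}$ is continuously and densely embedded in $X_{-N}$;
\item $(S_t)_{t\geq0}$ extends to a strongly continuous semigroup on $X_{-N}$, whose generator has domain $X_{1-N}$, belongs to $\Lc(X_{1-N};X_{-N})$, and extends $A$.
\end{itemize}
These extensions are consistent with each other, and we still denote them by $S_t$ and $A$. The basic relation between a semigroup and its generator \cite[Lemma II.1.3]{EN}, written in $X_{-1}$, is
\begin{equation}\label{eq:semigroup}
S_{t-s}x=x+A\int_s^tS_{t-r}x\,dr,\qquad x\in X_{-1},\quad 0\leq s\leq t.
\end{equation}

For the control laws, given $N\geq0$, we set $\cU_N=H^N(0,T;U)$ with the norm $\|\phi\|_{\cU_N}^2=\sum_{k=0}^N\|\phi^{(k)}\|_{L^2(0,T;U)}^2$. Its anti-dual with pivot $\cU_0=L^2(0,T;U)$ is $\cU_{-N}$. In other words, $\cU_{-N}$ is the completion of $\cU_0$ for the norm
\begin{equation}\label{eq:dualnorm}
\|u\|_{\cU_{-N}}=\sup\left\{|(u,\phi)_{\cU_0}| : \phi\in\cU_N,\ \|\phi\|_{\cU_N}\leq1\right\}.
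\end{equation}

\section{Extensions}\label{sec:ext}

We now prove Theorem \ref{theo:main}. Since $(S_t)_{t\geq0}$ is strongly continuous on $X_{-N}$, the term $S_tz_0$ in \eqref{eq:duhamel} defines a bounded operator from $X_{-N}$ to $C([0,T];X_{-N})$. Moreover $X$ is dense in $X_{-N}$, the space $\cU_0$ is dense in every $\cU_{-N}$, and $X_{-1}$ embeds in $X_{-N}$ for $N\geq1$. Existence and uniqueness of the extensions therefore follow from the two estimates
\begin{align}
\|F_Tu\|_{X_{-N}}&\lesssim\|u\|_{\cU_{-N}},\label{eq:goal_final}\\
\|Fu\|_{L^2(0,T;X_{-1})}&\lesssim\|u\|_{\cU_{-1}},\label{eq:goal_curve}
\end{align}
to be proved for all $u\in\cU_0$.

\subsection{The primitive of the control}

\begin{Lemma}\label{lem:primitive}
Let $u\in\cU_0$ and $v(t)=\int_0^tu(s)\,ds$. Then, for all $t\in[0,T]$ and $N\geq1$,
\begin{gather}
(Fu)(t)=Bv(t)+A(Fv)(t),\label{eq:identity}\\
\|v(T)\|_U+\|v\|_{\cU_{1-N}}\lesssim\|u\|_{\cU_{-N}}.\label{eq:gain}
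\end{gather}
\end{Lemma}

\begin{proof}
Take $x=Bu(s)$ in \eqref{eq:semigroup} and integrate over $s\in(0,t)$. The operator $A\in\Lc(X_{-1};X_{-2})$ commutes with the integral, so Fubini's theorem in $X_{-1}$ gives
\[
(Fu)(t)-Bv(t)=A\int_0^t\!\!\int_s^tS_{t-r}Bu(s)\,dr\,ds=A\int_0^tS_{t-r}Bv(r)\,dr.
\]
This is \eqref{eq:identity}. Next, for $b\in U$ and $\psi\in\cU_{N-1}$, Fubini's theorem also gives
\[
(v(T),b)_U+(v,\psi)_{\cU_0}=(u,\phi)_{\cU_0},\qquad\text{where}\quad\phi(s)=b+\int_s^T\psi(r)\,dr.
\]
Since $\dot\phi=-\psi$, we have $\|\phi\|_{\cU_N}\leq\sqrt T\,\|b\|_U+(1+T)\|\psi\|_{\cU_{N-1}}$. Taking first $\psi=0$ and then $b=0$, we obtain \eqref{eq:gain} from \eqref{eq:dualnorm}.
\end{proof}

\subsection{The final state}

For $N=0$, estimate \eqref{eq:goal_final} is contained in \eqref{eq:adm}. Let $N\geq1$ and suppose that it holds for $N-1$. Using in turn \eqref{eq:identity} at $t=T$, the induction hypothesis applied to $v\in\cU_0$, and \eqref{eq:gain}, we find
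\[
\|F_Tu\|_{X_{-N}}\lesssim\|v(T)\|_U+\|F_Tv\|_{X_{1-N}}\lesssim\|v(T)\|_U+\|v\|_{\cU_{1-N}}\lesssim\|u\|_{\cU_{-N}}.
\]

\subsection{The input-to-state map}

Using in turn \eqref{eq:identity}, \eqref{eq:adm}, and \eqref{eq:gain} with $N=1$, we find
\[
\|Fu\|_{L^2(0,T;X_{-1})}\lesssim\|v\|_{\cU_0}+\|Fv\|_{L^2(0,T;X)}\lesssim\|v\|_{\cU_0}\lesssim\|u\|_{\cU_{-1}}.
\]
This is \eqref{eq:goal_curve}, and Theorem \ref{theo:main} is proved. \qed

\section{Regularity and other functional spaces}\label{sec:other}

In this section $z_0=0$, and the extensions of $F$ and $F_T$ are denoted by the same letters.

\subsection{Explicit formulas}

The map $\phi\mapsto(\phi(T),-\dot\phi)$ is an isomorphism from $\cU_1$ onto $U\times\cU_0$. By the Riesz representation theorem, the relation
\begin{equation}\label{eq:coordinates}
\langle u,\phi\rangle=(a,\phi(T))_U-(v,\dot\phi)_{\cU_0},\qquad\phi\in\cU_1,
\end{equation}
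therefore defines an isomorphism $u\mapsto(a,v)$ from $\cU_{-1}$ onto $U\times\cU_0$.

\begin{Proposition}\label{prop:formula}
If $u\in\cU_{-1}$ corresponds to $(a,v)$ through \eqref{eq:coordinates}, then
\[
Fu=Bv+AFv\quad\text{in }L^2(0,T;X_{-1}),\qquad F_Tu=Ba+AF_Tv\quad\text{in }X_{-1}.
\]
Moreover, $u\mapsto AFv$ is bounded from $\cU_{-1}$ to $C([0,T];X_{-1})$.
\end{Proposition}

\begin{proof}
The last assertion follows from \eqref{eq:adm}. If $u\in\cU_0$, an integration by parts shows that $v$ is the primitive of $u$ vanishing at $0$ and that $a=v(T)$, so both formulas reduce to \eqref{eq:identity}. All their terms depend continuously on $u\in\cU_{-1}$, and we conclude by density.
\end{proof}

Thus the curve does not depend on $a$, the coefficient of the Dirac mass at $T$, whereas the final state contains the term $Ba$. Whenever $B\neq0$, the final state is therefore not determined by the curve, as \cite[Example 1.4]{Davron} shows for a scalar equation. The formulas also show that the space $X_{-1}$ in \eqref{eq:goal_curve} cannot be improved in general.

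\begin{Example}
Suppose that $A$ generates a group, that $U=X$, and that $B$ is the identity. Let $Y$ be a linear space, invariant under the group, with $X\subset Y\subset X_{-1}$. We claim that if $Fu$ takes its values in $Y$ almost everywhere for every $u\in\cU_{-1}$, then $Y=X_{-1}$.

Indeed, write $y\in X_{-1}$ as $y=(A-\lambda)x$, with $x\in X$ and $\lambda$ in the resolvent set of $A$. Choose $a=0$ and $v(t)=S_tx$. Then $(Fv)(t)=tS_tx$, so that
\[
(Fu)(t)=tS_ty+(1+\lambda t)S_tx
\]
for almost every $t$. The last term lies in $X$. Hence $S_ty\in Y$ for some $t>0$, and $y\in Y$.
\end{Example}

\subsection{Time regularity}

By Proposition \ref{prop:formula}, the curve is the sum of a continuous function and of $Bv$, where $v\in\cU_0$ is arbitrary. This gives short proofs of \cite[Propositions 1.5 and 1.6]{Davron}. We write $D(A^{*\infty})=\bigcap_{n}D(A^{*n})$, and we equip the kernel of $B^*\in\Lc(D(A^*);U)$ with the norm of $D(A^*)$.

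\begin{Corollary}[Davron]\label{coro:time}\leavevmode
\begin{enumerate}
\item[(i)] If $B\neq0$, there are $u\in\cU_{-1}$ and $\varphi\in D(A^{*\infty})$ such that $\langle(Fu)(\cdot),\varphi\rangle\notin L^p(t_0,t_1)$ for all $p>2$ and $0\leq t_0<t_1\leq T$.
\item[(ii)] If $\ker B^*$ is dense in $X$, then $F$ extends to a bounded operator from $\cU_{-1}$ to $C([0,T];(\ker B^*)^*)$.
\end{enumerate}
\end{Corollary}

\begin{proof}
(i) The space $D(A^{*\infty})$ is dense in $D(A^*)$ \cite[Proposition II.1.8]{EN}, so we can pick $b\in U$ and $\varphi\in D(A^{*\infty})$ with $\langle Bb,\varphi\rangle=1$. As in \cite{Davron}, take $\alpha\in L^2(0,T)$ that belongs to no $L^p(t_0,t_1)$ with $p>2$. One example is $\alpha=\sum_n2^{-n}g(\cdot-r_n)$, where $(r_n)$ enumerates the rationals of $(0,T)$, and $g(t)=t^{-1/2}|\log t|^{-1}$ on $(0,1/2)$, $g=0$ elsewhere. For $a=0$ and $v=\alpha b$, the function $\langle(Fu)(\cdot),\varphi\rangle$ is the sum of $\alpha$ and of a continuous function on $[0,T]$.

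(ii) Let $R\in\Lc(X_{-1};(\ker B^*)^*)$ be the restriction of functionals to $\ker B^*$. It coincides on $X$ with the canonical embedding, and $RB=0$. Hence $u\mapsto RFu=RAFv$ is the required extension.
\end{proof}

\subsection{Rougher control laws}

In \cite[Remark 3.2]{Davron}, an extension of the state curve to $\cU_{-N}$ with $N>1$ is said to be possible, but it is omitted, partly because of the length of the proof. Lemma \ref{lem:primitive} gives one by the same induction as for the final state. For a Hilbert space $H$ and $k\geq0$, let $\cH_{-k}(H)$ be the anti-dual of $H^k(0,T;H)$ with pivot $L^2(0,T;H)$, normed as in \eqref{eq:dualnorm}. In particular $\cH_{-k}(U)=\cU_{-k}$.

\begin{Proposition}
For every $N\geq1$, the operator $F$ extends uniquely to a bounded linear operator from $\cU_{-N}$ to $\cH_{1-N}(X_{-N})$.
\end{Proposition}

\begin{proof}
Let $H,K$ be Hilbert spaces, $L\in\Lc(H;K)$ and $f\in L^2(0,T;H)$. Moving $L$ onto the test function gives $\|Lf\|_{\cH_{-k}(K)}\leq\|L\|\,\|f\|_{\cH_{-k}(H)}$. Also, $\|f\|_{\cH_{-k}(H)}$ is non-increasing in $k$.

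By density, it suffices to prove the bound for $u\in\cU_0$. For $N=1$ it is \eqref{eq:goal_curve}. For $N\geq2$, we use in turn \eqref{eq:identity} with the two remarks above, the induction hypothesis, and \eqref{eq:gain}:
\[
\|Fu\|_{\cH_{1-N}(X_{-N})}\lesssim\|v\|_{\cU_{1-N}}+\|Fv\|_{\cH_{2-N}(X_{1-N})}\lesssim\|v\|_{\cU_{1-N}}\lesssim\|u\|_{\cU_{-N}}.\qedhere
\]
\end{proof}

\begin{thebibliography}{9}

\bibitem{ABK}
M.~S. Aronna, J.~F. Bonnans and A. Kr\"oner, \emph{Optimal control of infinite dimensional bilinear systems: application to the heat and wave equations}, arXiv:1602.06469.

\bibitem{Bournissou}
M. Bournissou, \emph{Local controllability of the bilinear 1D Schr\"odinger equation with simultaneous estimates}, arXiv:2107.08817.

\bibitem{Coron}
J.-M. Coron, \emph{Control and Nonlinearity}, Mathematical Surveys and Monographs 136, American Mathematical Society, 2007.

\bibitem{Davron}
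L. Davron, \emph{On the control of LTI systems with rough control laws}, arXiv:2409.11766. Statement numbers refer to the version of September 2024.

\bibitem{EN}
K.-J. Engel and R. Nagel, \emph{One-Parameter Semigroups for Linear Evolution Equations}, Graduate Texts in Mathematics 194, Springer, 2000.

\bibitem{FRR}
F. Friedrich, J. Reger and T. Reis, \emph{The modulating function method for state estimation and feedback of infinite-dimensional systems}, arXiv:2411.19771.

\bibitem{Goh}
B.~S. Goh, \emph{The second variation for the singular Bolza problem}, SIAM J. Control 4 (1966), 309--325.

\bibitem{TW}
M. Tucsnak and G. Weiss, \emph{Observation and Control for Operator Semigroups}, Birkh\"auser, 2009.

\bibitem{Weiss}
G. Weiss, \emph{Admissibility of unbounded control operators}, SIAM J. Control Optim. 27 (1989), 527--545.

\end{thebibliography}

\end{document}
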